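\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\begin{document}

\title{Near-Optimal Publishing on a Base Layer with Sub-Additive Costs and Arbitrary Gas Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Near-Optimal Publishing with Sub-Additive Costs}
\institute{}
\maketitle

\begin{abstract}
A layer 2 chain must decide when to publish its transactions on the base layer, weighing the gas price against the cost of delay. We study this problem when one transaction arrives per step and all transactions share a delay cost function. For publishing costs that do not depend on the batch size, Bar-On and Mansour gave a policy within a factor $\sigma$ of optimal under any price dynamics, where $\sigma$ measures the growth of the delay cost. We give a policy with ratio $\rho\le\sigma$ for all publishing costs that are non-decreasing and sub-additive in the batch size, even if they change adversarially at every step. For some delay costs, $\rho=O(\sqrt\sigma)$. For size-independent costs we determine the best ratio $c^*$ of a deterministic policy that does not know the price dynamics, and show that $(\rho-1)/2\le c^*\le\rho-1$. For linear delay, our ratios are $8$ for sub-additive costs and $7$ for size-independent costs, and no such policy beats $7$ as the discount factor tends to $1$.
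\end{abstract}

\section{Introduction}\label{sec:intro}
Rollups and oracles do most of their work away from a \emph{base layer} such as Ethereum, and inherit its security by publishing the results there. Publishing is paid for at a gas price that can rise sharply and without warning. Waiting for a better price is also costly, since it leaves transactions unfinalized and data stale.

The cost of a publication usually has several parts. There is an overhead for interacting with the base layer, and a charge that grows with the amount of data. The data may be compressed or packed into blobs, and the parts may be priced in different markets. An operator must therefore choose both when to publish and how much.

An exactly optimal choice requires a model of future prices. This paper asks how close to optimal an operator can come without one.

\subsection{Our Contributions}
We use the model of Bar-On and Mansour \cite{BM} with a \emph{global} delay cost: one transaction arrives per step, and its delay cost depends only on its age. Their Theorem~2 concerns \emph{constant} publishing costs, which are the same for all non-empty batches. It states that a greedy policy is within a factor $\sigma$ of optimal for any price dynamics, with $\sigma$ as in Eq.~\eqref{eq:sigma}. We remove the restriction to constant costs and lower the ratio. Our bounds use a parameter $\rho\le\sigma$ that depends only on the delay cost and the discount factor.

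For \emph{sub-additive publishing costs} that are non-decreasing in the batch size, our main result is a deterministic policy within a factor $\rho$ of the best schedule in hindsight (Theorem~\ref{thm:main}). This covers every combination of an overhead and a per-transaction charge. For a delay cost that jumps from $1$ to $M$ after one step, and a discount factor of at least $1/2$, our ratio is $O(\sqrt M)$ while that of the greedy policy is $\Omega(M)$ (Proposition~\ref{prop:grace}).

For \emph{constant publishing costs}, we give a threshold policy with the best possible deterministic worst-case ratio $c^*$, and prove that
\[ \tfrac12(\rho-1)\le c^*\le\rho-1\le\sigma-1 \]
(Theorem~\ref{thm:constant}). So the earlier bound improves for every delay cost to which it applies, and the ratio of our general policy is at most $2c^*+1$.

For \emph{polynomial delay costs} proportional to $i^q$ at age $i$, with $q\ge1$, an explicit policy has ratio $2^{q+2}$ for all sub-additive costs. As the discount factor tends to $1$, we have $c^*\to2^{q+2}-1$, so the gap to the best deterministic ratio is at most $1$ in the limit (Theorem~\ref{thm:poly}).

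\subsection{Related Works}
The closest work is \cite{BM}. Besides the greedy policy, it studies price thresholds for publishing costs with no overhead, under an assumption on the price dynamics, and leaves more general costs and dynamics for future work. We take from it the model and the idea of balancing the price against the accumulated delay.

Mamageishvili and Felten \cite{MF} introduced the publishing problem and derived a heuristic using Q-learning. Wang, Crapis and Moallemi \cite{WCM} allow both an overhead and a per-transaction charge. They show that a queue threshold is optimal for a known autoregressive price process and an age-independent delay cost. Blob markets are analyzed in \cite{CFM}. These three works do not give competitive ratios for arbitrary prices.

When the service cost is fixed over time and arrivals are adversarial, the problem becomes TCP acknowledgment \cite{DGS}, studied with general delays in \cite{BPU}. Bhimaraju, Etesami and Varshney \cite{BEV} obtain ratio $3$ for total waiting time plus a fixed monotone sub-additive service cost. With time-varying costs, the ratio of Hsu and Tseng \cite{HT} for status updates with adversarial aging grows with the range of the costs, and the joint replenishment algorithm of Naor and Tsachor \cite{NT} uses predictions of future costs. We assume regular arrivals, and need neither a bounded range nor predictions.

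Several of our tools are standard. Minimizing the current payment plus a convex function of the backlog is the form of the drift-plus-penalty rule \cite{Neely}. The analysis uses a potential function \cite{ST} and an exchange argument in the style of Topkis \cite{Topkis}. The lower bounds use an adversary that tracks the policy's threshold, in the spirit of \cite{BLS}, and Yao's principle \cite{Yao}.

\subsection{Outline}
Section~\ref{sec:pre} sets up the model and defines $\rho$. Section~\ref{sec:constant} treats constant publishing costs, and Section~\ref{sec:subadd} presents the main result. Section~\ref{sec:rollup} specializes to rollup delay costs, and Section~\ref{sec:conclusion} lists open questions. Appendix~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:pre}
Time runs in steps $t=1,2,\dots$, and the queue is initially empty. At the start of a step, every queued transaction ages by $1$ and a new transaction of age $1$ arrives. The agent then sees a function $g_t$ and publishes any subset of the queue. If it publishes $k$ transactions and $S$ is the set of ages left in the queue, it pays
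\[ g_t(k)+d(S),\qquad d(S)\triangleq\sum_{i\in S}d(i). \]
The total cost is the sum of these payments, with step $t$ weighted by $\gamma^t$ for a discount factor $0<\gamma<1$.

A \emph{schedule} is any sequence of publishing decisions, possibly chosen in hindsight. A \emph{policy} makes its decision at step $t$ knowing only $d$, $\gamma$ and $g_1,\dots,g_t$.

\begin{definition}
A policy is \emph{$r$-competitive} for a class of publishing costs if, on every sequence $g_1,g_2,\dots$ from the class, its total cost is at most $r$ times that of every schedule. For a randomized policy, the sequence is fixed in advance and we use the expected cost.
\end{definition}

In \cite{BM} the prices form a Markov chain, and the benchmark is the optimal policy for that chain. Taking expectations shows that an $r$-competitive policy is $r$-optimal in that sense, for every chain. Our lower bounds concern policies that are not told the chain.

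\subsection{Cost}
\paragraph{Publishing cost} We call $g_t:\{0,1,\dots\}\to[0,\infty)$ \emph{sub-additive} if it is non-decreasing, $g_t(0)=0$, and $g_t(j+k)\le g_t(j)+g_t(k)$ for all $j,k$. Nothing relates the functions at different steps.

\paragraph{Delay cost} The delay cost $d(i)\ge0$ is an arbitrary function of the age $i\ge1$ that is not identically zero. It need not be monotone. We write
\[ f(n)\triangleq\sum_{i=1}^n d(i),\qquad A(n)\triangleq\sum_{i=1}^n\gamma^if(i),\qquad G(n)\triangleq\gamma^{-n}A(n), \]
and set $d$, $f$, $A$ and $G$ to zero on non-positive integers. Thus $A(n)$ is the cost of publishing nothing for the first $n$ steps, and $G(n)$ is the same cost valued at step $n$.

\subsubsection{Examples}
The publishing costs of \cite{BM} are
\begin{equation}\label{eq:affine}
g_t(k)=P_t\left(\alpha k+\beta\,\mathbf 1[k>0]\right),
\end{equation}
where $P_t\ge0$ is the gas price and $\alpha,\beta\ge0$. They are called \emph{constant} if $\alpha=0$ and \emph{homogeneous} if $\beta=0$, and all of them are sub-additive. So is the cost $P_t\lceil k/L\rceil$ of blobs that hold $L$ transactions each. The class also contains sums of such costs with separate prices, and the cost of the cheapest split of a batch between calldata and blobs.

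\subsection{Delay Index}
Let $\sigma\in[0,\infty]$ be the least number such that
\begin{equation}\label{eq:sigma}
2A(m+n)\le\sigma\left(A(m)+\gamma^mA(n)\right)\qquad\text{for all }m\ge1,\ n\ge0.
\end{equation}
The aggregated delay cost of \cite{BM} is $F^{(\mathrm d)}(n)=A(n-1)/\gamma$, so Eq.~\eqref{eq:sigma} is exactly the hypothesis under which their Theorem~2 gives ratio $\sigma$.

In Eq.~\eqref{eq:sigma}, $A$ serves both as the delay cost and as the amount the agent is willing to pay for publishing. We let the second role be played by a separate function.

\begin{definition}
A \emph{certificate} for $r\ge1$ is a function $W:\{0,1,\dots\}\to[0,\infty)$ with $W(0)=0$ and
\begin{equation}\label{eq:cert}
W(m+n)+A(m+n)\le r\left(W(m)+\gamma^mA(n)\right)\qquad\text{for all }m,n\ge0.
\end{equation}
The \emph{delay index} $\rho$ is the infimum of all $r$ that have a certificate, or $\infty$ if there are none.
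\end{definition}

\begin{lemma}\label{lem:index}
We have $2\le\rho\le\sigma\le2\rho^2$. Both parameters are finite if and only if $d(1)>0$ and $A$ is bounded. In that case $\rho$ itself has a certificate.
\end{lemma}

\section{Constant Publishing Cost}\label{sec:constant}
Suppose first that $g_t(k)=b_t\mathbf 1[k>0]$ for arbitrary $b_t\ge0$. Consider an agent that aims for ratio $c\ge1$, and an adversary that always asks slightly more than the agent can afford. Their interaction is described by $O_0=X_0=0$ and, for $t\ge1$,
\begin{equation}\label{eq:rec}
\begin{gathered}
O_t=\min_{0\le s<t}\left(X_s+\gamma^sA(t-s)\right),\\
\theta_t=cO_t-A(t-1),\qquad X_t=O_{t-1}+\theta_t.
\end{gathered}
\end{equation}
Here $\theta_t$ is the discounted price the agent can afford at step $t$. The quantities $X_t$ and $O_t$ are the costs of a competing schedule that does or does not publish at that step.

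\begin{definition}
A ratio $c\ge1$ is \emph{admissible} if $cO_t\ge A(t)$ for all $t\ge1$.
\end{definition}

\begin{theorem}\label{thm:constant}
A deterministic $c$-competitive policy for constant publishing costs exists if and only if $c$ is admissible. One such policy publishes the whole queue, of size $x$, when $\gamma^xb_t\le\theta_x$, and otherwise publishes nothing.

If $\rho=\infty$, no ratio is admissible. Otherwise there is a least admissible ratio $c^*$, and
\[ \tfrac12(\rho-1)\le c^*\le\rho-1. \]
\end{theorem}

The sequences in the lower bound consist of distinct positive prices followed by zeros. Each is the trajectory of a deterministic Markov chain, so the lower bound also holds against the benchmark of \cite{BM}.

\section{Sub-Additive Publishing Cost}\label{sec:subadd}
When the cost depends on the batch size, it can pay to publish only part of the queue. The agent's queue may then never empty, so we cannot analyze the intervals between publications separately. We instead assign a value to every queue length.

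\subsection{Reserve Functions}
Write $\Delta h(n)\triangleq h(n)-h(n-1)$. We call $h:\mathbb Z\to[0,\infty)$ \emph{$\gamma$-convex} if $h(n)=0$ for $n\le0$ and $\gamma\Delta h(n+1)\ge\Delta h(n)$ for all $n$. Such a function is non-decreasing and convex. The function $G$ is $\gamma$-convex, because
\begin{equation}\label{eq:G}
G(n)=f(n)+G(n-1)/\gamma,\qquad \Delta G(n)=d(n)+\Delta G(n-1)/\gamma.
\end{equation}
For $r\ge1$, define
\[ (T_rB)(m)\triangleq\sup_{n\ge0}\left[\gamma^n\left(B(m+n)+G(m+n)\right)-rA(n)\right]. \]

\begin{definition}
An \emph{$r$-reserve} is a $\gamma$-convex function $B$ such that $T_rB$ is finite, $(T_rB)(0)=0$, and $rB-T_rB$ is non-decreasing.
\end{definition}

One can think of $B(m)$ as money set aside for publishing $m$ transactions. The operator $T_r$ accounts for the risk that a competitor empties its queue now, after which publishing is unaffordable for $n$ steps. A certificate need not be convex, but it guarantees that a reserve exists.

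\begin{lemma}\label{lem:reserve}
If $\rho<\infty$, the iterates $B_0=0$, $B_{j+1}=\rho^{-1}T_\rho B_j$ increase pointwise to a $\rho$-reserve.
\end{lemma}

\subsection{Near-Optimal Policy}
Given a reserve $B$, the policy $\pi_B$ acts as follows. With $x$ transactions in the queue at step $t$, it chooses $y\in\{0,\dots,x\}$ to minimize
\[ g_t(x-y)+B(y), \]
taking the smallest minimizer, and publishes the $x-y$ oldest transactions.

\begin{theorem}\label{thm:main}
If $B$ is an $r$-reserve, then $\pi_B$ is $r$-competitive for sub-additive publishing costs. In particular, for every global delay cost with $\sigma<\infty$, there is a deterministic policy for sub-additive publishing costs with ratio
\[ \rho\le\min\{\sigma,\ 2c^*+1\}. \]
\end{theorem}

Constant costs are sub-additive, so no deterministic policy has a ratio below $c^*$, and none has a finite ratio when $\sigma=\infty$.

The reserve does not depend on the publishing cost, so one function serves all $\alpha$ and $\beta$ in Eq.~\eqref{eq:affine}. For homogeneous costs, $\pi_B$ is a price threshold policy: a transaction of age $i$ is published exactly when $\alpha P_t\le\Delta B(i)$.

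\subsection{Grace Periods}
Lemma~\ref{lem:index} leaves room for $\rho$ to be of order $\sqrt\sigma$. This happens when a short delay is cheap and any further delay is expensive.

\begin{proposition}\label{prop:grace}
Let $\gamma\ge\frac12$ and $M\ge16$, and let $d(1)=1$ and $d(i)=M$ for $i\ge2$. Then $\rho\le8\sqrt M$, while $\sigma\ge M/2$. The greedy policy of \cite{BM}, which publishes all $x$ transactions when $b_t\le G(x)$, has ratio at least $M/6$ for constant publishing costs.
\end{proposition}

\section{Rollup Cost Function}\label{sec:rollup}
Rollups are modeled in \cite{MF,BM} by a delay cost that is linear in the age. For this and similar delay costs, there is an explicit reserve.

\subsection{Explicit Policy}
\begin{corollary}\label{cor:explicit}
If $d$ is non-decreasing and $d(2i)\le\kappa d(i)$ for all $i\ge1$, then $\sigma\le4\kappa$ and $G$ is a $4\kappa$-reserve. Hence $\pi_G$ is $4\kappa$-competitive for sub-additive publishing costs.
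\end{corollary}

On constant costs, $\pi_G$ coincides with the greedy policy of \cite{BM}. For $d(i)=ai$ it is $8$-competitive on all sub-additive costs. If in addition $\alpha=1$ and $\beta=0$, its price threshold at age $i$ tends to $ai(i+1)/2$ as $\gamma\to1$, so it leaves at most about $\sqrt{2P_t/a}$ transactions in the queue. This square-root shape is the one that \cite{MF} proposed from experiments.

\subsection{Lower Bounds}
For polynomial delay, the explicit policy is close to the best possible.

\begin{theorem}\label{thm:poly}
Let $d(i)=ai^q$ with $a>0$ and $q\ge1$, and put $p=q+2$.
\begin{enumerate}
\item For every $\gamma$ we have $c^*+1\le\rho\le2^p$, and $c^*\to2^p-1$ as $\gamma\to1$.
\item Fix $\alpha>0$, $\beta\ge0$ and $r<(2^p-1)/(1+p/2)$. If $\gamma$ is close enough to $1$, no randomized policy is $r$-competitive for the costs in Eq.~\eqref{eq:affine}.
\end{enumerate}
\end{theorem}

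For linear delay and constant publishing costs, the ratio $8$ of \cite{BM} thus becomes $7$, which is the best deterministic bound valid for all $\gamma$. The second part shows that exponential dependence on $q$ remains necessary for each fixed cost with $\alpha>0$, even with randomization.

\section{Conclusion}\label{sec:conclusion}
With regular arrivals and a global delay cost, publishing can be near-optimal without a price model for any sub-additive publishing cost. The best deterministic ratio for this class lies between $c^*$ and $\rho\le2c^*+1$.

We have not determined that ratio exactly, and we do not know whether it is at most $c^*+1$ for every delay cost. The best randomized ratio is also open, as are guarantees for irregular arrivals and transaction-specific delay costs.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Lemma \ref{lem:index}}
\begin{proof}
Let $W$ be a certificate for $r$. The cases $m=0$ and $n=0$ of Eq.~\eqref{eq:cert} give $W\le(r-1)A$ and $A\le(r-1)W$. Since $A$ is not identically zero, $r\ge2$. Also
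\[ A(m+n)\le r\left((r-1)A(m)+\gamma^mA(n)\right)\le r^2\left(A(m)+\gamma^mA(n)\right), \]
so $\sigma\le2r^2$.

Conversely, suppose $\sigma<\infty$. Taking $n=0$ in Eq.~\eqref{eq:sigma} gives $\sigma\ge2$, so that inequality also holds for $m=0$. Then $W=A$ is a certificate for $\sigma$, and $\rho\le\sigma$.

If $d(1)>0$ and $A$ is bounded, then $\sigma\le2\sup_nA(n)/A(1)<\infty$. Now assume $\sigma<\infty$. If $d(1)=0$, then $m=1$ gives $2A(n+1)\le\sigma\gamma A(n)$ for all $n$, which forces $A=0$. If $A$ is unbounded, dividing Eq.~\eqref{eq:sigma} by $A(n)$ and letting $n\to\infty$ gives $2\le\sigma\gamma^m$ for all $m\ge1$. Both are impossible.

Finally, take certificates $W_j$ for numbers $r_j\to\rho<\infty$. As $0\le W_j\le(r_j-1)A$, a diagonal subsequence converges pointwise. Its limit is a certificate for $\rho$.
\qed\end{proof}

\subsection{Theorem \ref{thm:constant}}
\begin{proof}
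We first record some properties of Eq.~\eqref{eq:rec}, which also hold for $\gamma=1$. We have
\begin{equation}\label{eq:Ostep}
O_t\le O_{t-1}+\gamma^tf(t).
\end{equation}
This is an equality for $t=1$. For $t\ge2$ it follows by using the minimizer of $O_{t-1}$ in $O_t$, since $f$ is non-decreasing.

If $c$ is admissible, then $\theta_t\ge\gamma^tf(t)$, so $X_t\ge O_t\ge0$. Hence
\begin{equation}\label{eq:Oall}
O_t\le X_s+\gamma^sA(t-s)\qquad\text{for all }0\le s\le t.
\end{equation}
Applying this to $t-1$ shows that $O_{t-1}\le O_t$. For admissible $c$ we therefore get
\begin{equation}\label{eq:Xbound}
X_t+A(t)=O_{t-1}+cO_t+\gamma^tf(t)\le(c+1)O_t+\gamma^tf(t).
\end{equation}

\paragraph{Admissible ratios are achieved}
Split time into phases, each ending with a publication by the threshold policy. The last phase may be infinite. Fix a phase, number its steps from $1$, and discount costs relative to its start.

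A competing schedule's cost in the phase cannot increase if we let it start the phase with an empty queue and publish everything whenever it publishes. Let $K_t$ be the cost of this modified schedule in the first $t$ steps, with $K_0=0$. We claim that $K_t\ge O_t$ at every step $t$ of the phase, unless both the schedule and the policy publish at $t$.

We use induction, noting that $\gamma^sb_s>\theta_s$ whenever the policy waits at $s$. Suppose the schedule does not publish at $t$. If it has not published in the phase, then $K_t=A(t)\ge O_t$. If it last published at $s<t$, then
\[ K_t\ge O_{s-1}+\theta_s+\gamma^sA(t-s)\ge O_t. \]
If instead the schedule publishes at $t$ and the policy waits, then $K_t\ge O_{t-1}+\theta_t=X_t\ge O_t$. This proves the claim.

While the policy waits, its cost is $A(t)\le cO_t\le cK_t$. If it publishes at step $n$, its cost for the phase is $A(n-1)+\gamma^nb_n$. When the schedule also publishes at $n$, this is at most $cK_{n-1}+\gamma^nb_n\le cK_n$. Otherwise it is at most $A(n-1)+\theta_n=cO_n\le cK_n$. Summing over phases gives ratio $c$.

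\paragraph{Other ratios are not achieved}
Let $N$ be the first index with $cO_N<A(N)$, so that $\theta_t\ge0$ for $t<N$. Choose positive $\varepsilon_1,\dots,\varepsilon_N$ such that $\eta_t\triangleq\sum_{s<t}\varepsilon_s$ satisfies
\[ \varepsilon_t>c\eta_t\quad(1\le t\le N),\qquad c(O_N+\eta_N)<A(N),\qquad \theta_N+\varepsilon_N>0. \]
This is possible with $\varepsilon_1,\dots,\varepsilon_{N-1}$ small and $\varepsilon_N$ large. Set $\gamma^tb_t=\theta_t+\varepsilon_t$. These prices are positive, and a small perturbation makes them distinct.

For each $t\le N$, some schedule pays at most $O_t+\eta_t$ in the first $t$ steps. Indeed, let $s$ attain the minimum in $O_t$. If $s=0$, never publish. Otherwise follow the schedule given by induction for $s-1$ steps, publish everything at $s$, and then wait.

Run any deterministic policy on these prices. If it first publishes at $t\le N$, set all later prices to zero. The policy pays at least
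\[ A(t-1)+\theta_t+\varepsilon_t=cO_t+\varepsilon_t>c(O_t+\eta_t), \]
while the schedule above can be continued at no cost. If the policy does not publish by step $N$, set the prices after $N$ to zero. It then pays at least $A(N)>c(O_N+\eta_N)$. In both cases it is not $c$-competitive.

\paragraph{Comparison with $\rho$}
Let $c$ be admissible. Since $\gamma^tf(t)\le A(t)\le cO_t$, Eq.~\eqref{eq:Xbound} gives $X_t+A(t)\le(2c+1)O_t$. By Eq.~\eqref{eq:Oall}, $W(t)=X_t$ is a certificate for $2c+1$. Thus $\rho\le2c+1$.

Conversely, let $\rho<\infty$, let $W$ be a certificate for $\rho$, and put $c=\rho-1\ge1$. Define
\[ E_t\triangleq\min_{0\le s\le t}\left(W(s)+\gamma^sA(t-s)\right). \]
Then $W(t)+A(t)\le\rho E_t$ and $E_t\le W(t)$, so $A(t)\le cE_t$. Suppose $X_s\ge W(s)$ for all $s<t$, which is true for $t=1$. Then $O_t\ge E_t$, so $cO_t\ge A(t)$. By Eq.~\eqref{eq:Ostep},
\[ X_t\ge(c+1)O_t-A(t)\ge\rho E_t-A(t)\ge W(t). \]
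By induction, $\rho-1$ is admissible.

Each $O_t$ is continuous in $c$, so the admissible ratios form a closed set. If it is non-empty, it has a least element.
\qed\end{proof}

\subsection{Lemma \ref{lem:reserve}}
\begin{proof}
Let $W$ be a certificate for $\rho$, and put $\bar B(m)=\gamma^{-m}W(m)$ for $m\ge0$. Dividing Eq.~\eqref{eq:cert} by $\gamma^m$ gives $T_\rho\bar B\le\rho\bar B$ on $m\ge0$. The operator $T_\rho$ is monotone and $B_1\ge0$. So the $B_j$ increase with $j$, and $B_j\le\bar B$ on $m\ge0$.

We show by induction that $B_j$ is $\gamma$-convex. If it is, then for each $n$ the function $h(m)=\gamma^n(B_j+G)(m+n)-\rho A(n)$ is non-decreasing and satisfies
\[ (1+\gamma)h(m)\le h(m-1)+\gamma h(m+1), \]
which is a restatement of $\gamma\Delta h(m+1)\ge\Delta h(m)$. Both properties pass to the supremum over $n$, and hence to $B_{j+1}$. Since $B_{j+1}\ge0$ and $B_{j+1}(0)\le\bar B(0)=0$, it vanishes on $m\le0$.

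The limit $B$ is therefore finite and $\gamma$-convex. Exchanging the suprema over $j$ and $n$ gives $T_\rho B=\rho B$, so $B$ is a $\rho$-reserve.
\qed\end{proof}

\subsection{Theorem \ref{thm:main}}
\begin{proof}
The second statement follows from the first, Lemmas~\ref{lem:index} and~\ref{lem:reserve}, and Theorem~\ref{thm:constant}. To prove the first, let $B$ be an $r$-reserve and put $U=B+G$, which is $\gamma$-convex. For any $\gamma$-convex $h$ and integers $x\ge y$, summing increments shows that
\begin{equation}\label{eq:shift}
\gamma^n\left(h(x+n)-h(y+n)\right)\text{ is non-negative and non-decreasing in }n\in\mathbb Z.
\end{equation}

\paragraph{The potential}
For a finite set $S$ of positive integers, let $\ell_1(S)<\ell_2(S)<\cdots$ be the positive integers missing from $S$, and let $\ell_0(S)=0$. For $y\in\mathbb Z$ and $n\ge0$, define
\begin{gather*}
\Lambda_S(n)\triangleq\sum_{j=1}^n\gamma^jf(\ell_j(S)),\qquad
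\psi(y,S,n)\triangleq\gamma^nU(y+n)-r\Lambda_S(n),\\
\Psi(y,S)\triangleq\sup_{n\ge0}\psi(y,S,n).
\end{gather*}
We have $\Lambda_\emptyset=A$. Since $\ell_j(S)\ge j$, the difference $\Lambda_S-A$ is non-negative and non-decreasing. Hence
\begin{equation}\label{eq:range}
0\le U(y)\le\Psi(y,S)\le\Psi(y,\emptyset)=(T_rB)(y)<\infty.
\end{equation}
Below, $y$ will be the policy's queue length and $S$ the set of ages in a competitor's queue.

\paragraph{Changing the policy's queue}
We claim that for integers $x\ge y$,
\begin{equation}\label{eq:P1}
U(x)-U(y)\le\Psi(x,S)-\Psi(y,S)\le r\left(B(x)-B(y)\right).
\end{equation}
By Eq.~\eqref{eq:shift}, $\psi(x,S,n)-\psi(y,S,n)\ge U(x)-U(y)$ for all $n\ge0$, which gives the left inequality. For the right one, we show that for all $n,n'\ge0$,
\[ \psi(x,S,n)+\psi(y,\emptyset,n')\le\psi(y,S,\min\{n,n'\})+\psi(x,\emptyset,\max\{n,n'\}). \]
If $n\le n'$, the $\Lambda$ terms cancel and this is Eq.~\eqref{eq:shift} for $U$. If $n>n'$, the $U$ terms cancel and this is the monotonicity of $\Lambda_S-A$. Taking suprema gives
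\[ \Psi(x,S)-\Psi(y,S)\le(T_rB)(x)-(T_rB)(y). \]
The right side is at most $r(B(x)-B(y))$ because $rB-T_rB$ is non-decreasing.

\paragraph{Changing the competitor's queue}
Let $S'$ be obtained from $\{1\}\cup(S+1)$ by deleting $k\ge0$ elements. We claim that for all $z\in\mathbb Z$,
\begin{equation}\label{eq:P2}
\Psi(z+1-k,S')\le\Psi(z,S)/\gamma+r\,d(S').
\end{equation}
The positive integers missing from $\{1\}\cup(S+1)$ are the numbers $\ell_j(S)+1$ with $j\ge1$. So for $j\ge1$, at most $j-1+k$ integers in $[1,\ell_j(S)]$ are missing from $S'$. That is, $\ell_j(S)\le\ell_{j+k}(S')-1$.

For $i\ge0$, let $w_i$ be the sum of $d$ over the integers strictly between $\ell_i(S')$ and $\ell_{i+1}(S')$. Then $\sum_iw_i=d(S')$, and with $i=j+k-1$,
\[ f(\ell_j(S))\le f(\ell_{i+1}(S')-1)=f(\ell_i(S'))+w_i. \]
Fix $n\ge0$ and put $n'=n+1-k$. If $n'\ge0$, multiply by $\gamma^i$ and sum over $1\le j\le n'$. As $f(\ell_0(S'))=0$, we get
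\[ \gamma^{k-1}\Lambda_S(n')\le\Lambda_{S'}(n)+d(S'). \]
Since $\Psi\ge0$, it follows that
\[ \psi(z+1-k,S',n)-r\,d(S')\le\gamma^{k-1}\psi(z,S,n')\le\Psi(z,S)/\gamma. \]
If $n'<0$, then $\psi(z+1-k,S',n)\le U(z)\le\Psi(z,S)/\gamma$. Taking the supremum over $n$ proves Eq.~\eqref{eq:P2}.

\paragraph{One step}
Fix a competing schedule and a step $t$, and write $g=g_t$. Suppose the policy ended the previous step with $x-1$ transactions and ends this one with $y\le x$. It always publishes the oldest ones, so it keeps ages $1,\dots,y$ and pays $g(x-y)+f(y)$. Suppose the schedule publishes $k$ transactions and its set of remaining ages changes from $S$ to $S'$. It pays $g(k)+d(S')$.

By the choice of $y$,
\[ g(x-y)+B(y)\le g(j)+B(x-j)\qquad\text{for all }j\ge0. \]
This includes $j>x$, because $g$ is non-decreasing and $B$ vanishes on non-positive integers. Taking $j=x-y+k$ and using sub-additivity gives
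\[ e\triangleq g(k)-B(y)+B(y-k)\ge0. \]
Taking $j=k$ gives $g(x-y)\le e+B(x-k)-B(y-k)$. By Eq.~\eqref{eq:P1}, we also have $\Psi(y,S')\le\Psi(y-k,S')+r(g(k)-e)$. Adding these two bounds and using $r\ge1$,
\begin{equation}\label{eq:step1}
g(x-y)+\Psi(y,S')\le r\,g(k)+B(x-k)-B(y-k)+\Psi(y-k,S').
\end{equation}

Let $D\triangleq(G(x-1)-G(y-1))/\gamma$. We next show that
\begin{equation}\label{eq:step2}
D+B(x-k)-B(y-k)+\Psi(y-k,S')\le\Psi(x-1,S)/\gamma+r\,d(S').
\end{equation}
Suppose $k=0$. By Eq.~\eqref{eq:shift}, $D\le G(x)-G(y)$. So the left side is at most $U(x)-U(y)+\Psi(y,S')$, which is at most $\Psi(x,S')$ by Eq.~\eqref{eq:P1}. Now apply Eq.~\eqref{eq:P2} with $z=x-1$.

Suppose $k\ge1$. By Eq.~\eqref{eq:shift}, $B(x-k)-B(y-k)\le(B(x-1)-B(y-1))/\gamma$. Applying Eq.~\eqref{eq:P2} with $z=y-1$, the left side is at most
\[ \frac{U(x-1)-U(y-1)+\Psi(y-1,S)}{\gamma}+r\,d(S'), \]
and Eq.~\eqref{eq:P1} bounds the numerator by $\Psi(x-1,S)$. This proves Eq.~\eqref{eq:step2}.

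\paragraph{Summing over steps}
Let $\Phi_t\triangleq\Psi(y,S')-G(y)$ be the potential at the end of step $t$, so that $\Phi_{t-1}=\Psi(x-1,S)-G(x-1)$. By Eq.~\eqref{eq:range}, $\Phi_t\ge0$ and $\Phi_0=(T_rB)(0)=0$. Using Eq.~\eqref{eq:G}, and then Eqs.~\eqref{eq:step1} and~\eqref{eq:step2},
\begin{align*}
g(x-y)+f(y)+\Phi_t&=g(x-y)+\Psi(y,S')+D-G(x-1)/\gamma\\
&\le r\left(g(k)+d(S')\right)+\Phi_{t-1}/\gamma.
\end{align*}
Multiply by $\gamma^t$ and sum over $t\le N$. The potentials telescope, so the policy's cost in the first $N$ steps is at most $r$ times the schedule's. Letting $N\to\infty$ completes the proof.
\qed\end{proof}

\subsection{Proposition \ref{prop:grace}}
\begin{proof}
We have $A(1)=\gamma$ and $A(2)\ge\gamma^2M$. So Eq.~\eqref{eq:sigma} with $m=n=1$ gives $\sigma\ge\gamma M\ge M/2$.

Take $b_1=2>G(1)$ and $b_2>G(2)$, followed by zeros. The greedy policy pays $A(2)\ge\gamma^2M$. Publishing at every step except the second costs $2\gamma+\gamma^2\le3\gamma$. The ratio is at least $M/6$.

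To bound $\rho$, let $\hat A(n)=M\sum_{i=1}^n\gamma^ii$, so that $A\le\hat A$. This is the function $A$ of the delay cost that equals $M$ at all ages. Corollary~\ref{cor:explicit} with $\kappa=1$, whose proof does not use this proposition, gives
\[ \hat A(m+n)\le2\left(\hat A(m)+\gamma^m\hat A(n)\right). \]
For $n\ge2$, using $\gamma\ge\frac12$ and $f(i)\ge M(i-1)$,
\[ \hat A(n)\le2M\gamma^2+2M\sum_{i=2}^n\gamma^i(i-1)\le4A(n). \]
Set $W(1)=\gamma\sqrt M$ and $W(n)=A(n)$ for $n\ne1$. Then $A\le W\le\sqrt M A$, which gives Eq.~\eqref{eq:cert} with $r=8\sqrt M$ when $m=0$ or $n=0$. Also $\hat A\le\sqrt M\,W$, since $\sqrt M\ge4$. For $m,n\ge1$,
\[ W(m+n)+A(m+n)=2A(m+n)\le4\hat A(m)+4\gamma^m\hat A(n). \]
If $n=1$, this is at most $8\hat A(m)\le8\sqrt M\,W(m)$. If $n\ge2$, it is at most $4\sqrt M\,W(m)+16\gamma^mA(n)$. So $W$ is a certificate for $8\sqrt M$.
\qed\end{proof}

\subsection{Corollary \ref{cor:explicit}}
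\begin{proof}
The assumptions force $\kappa\ge1$. Put $r=4\kappa$. Since $d(2j-1)+d(2j)\le2\kappa d(j)$, for all $m\ge1$ we have
\begin{equation}\label{eq:double}
f(2m)\le2\kappa f(m),\qquad\sum_{i=1}^{2m}\gamma^id(i)\le2\kappa\sum_{i=1}^m\gamma^id(i).
\end{equation}
For $m\ge0$, the expression maximized in $(T_rG)(m)$ is
\[ 2\gamma^nG(m+n)-rA(n)=2G(m)+2\sum_{i=1}^n\gamma^i\left(f(m+i)-2\kappa f(i)\right). \]
The terms with $i\ge m$ are non-positive, so the supremum is attained at some $n\le m$. In particular it is finite, and $(T_rG)(0)=0$. Since $T_rG$ is non-negative and non-decreasing, it vanishes on all $m\le0$.

For $m\ge1$, use the maximizer $n\le m$ of $(T_rG)(m)$ also at $m-1$. By Eq.~\eqref{eq:G}, $\Delta G(m)=\gamma^{-m}\sum_{i\le m}\gamma^id(i)$. With Eq.~\eqref{eq:double}, this gives
\[ \Delta(T_rG)(m)\le2\gamma^n\Delta G(m+n)\le2\gamma^{-m}\sum_{i=1}^{2m}\gamma^id(i)\le r\,\Delta G(m). \]
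Hence $G$ is an $r$-reserve, and Theorem~\ref{thm:main} applies. Summing the last inequality gives $T_rG\le rG$, and multiplying by $\gamma^m$ gives Eq.~\eqref{eq:sigma} with $r$ in place of $\sigma$.
\qed\end{proof}

\subsection{Theorem \ref{thm:poly}}
\begin{proof}
By scaling, assume $a=1$. We will evaluate finitely many steps at $\gamma=1$, where
\[ f(t)\sim\frac{t^{p-1}}{p-1},\qquad A(t)\sim\frac{t^p}{p(p-1)}. \]

\paragraph{Part 1}
Theorem~\ref{thm:constant}, Lemma~\ref{lem:index} and Corollary~\ref{cor:explicit} with $\kappa=2^q$ give $c^*+1\le\rho\le\sigma\le2^p$.

Fix $1\le c<2^p-1$ and suppose $c$ is admissible at $\gamma=1$. Let $Y_s=X_s+A(s)\ge A(s)$. By Eq.~\eqref{eq:Oall}, $O_{2s}\le Y_s$, so Eq.~\eqref{eq:Xbound} gives
\[ Y_{2s}\le(c+1)Y_s+f(2s). \]
Iterating, $Y_{2^j}=O(\mu^j)$ for any $\mu$ with $\max\{c+1,2^{p-1}\}<\mu<2^p$. This contradicts $A(2^j)=\Omega(2^{pj})$.

So $cO_N<A(N)$ for some $N$ at $\gamma=1$. Both sides are continuous in $\gamma$, so $c$ is not admissible for any $\gamma$ close enough to $1$. By Theorem~\ref{thm:constant}, no deterministic policy is then $c$-competitive, and hence $c^*>c$.

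\paragraph{Part 2}
Fix an integer $J$, and put $t_i=2^i$ and $\zeta=2^{-p}$. Draw $I\in\{0,\dots,J\}$ with $\Pr[I\ge i]=\zeta^i$. Choose the prices as follows:
\begin{itemize}
\item at step $t_i$ with $i\le I$, let $\alpha P_{t_i}=u_i\triangleq f(t_i)+d(t_i)$;
\item at every other step $t\le t_I$, let $\alpha P_t=f(t_J)$;
\item after step $t_I$, let $P_t=0$.
\end{itemize}
We first compare undiscounted costs through step $t_I$, with $A$ evaluated at $\gamma=1$.

Publishing nothing costs $A(t_I)$. Each transaction published at a step $t\le t_I$ adds at least $\alpha P_t$ to this. Its age is at most $t$, so it saves at most $f(t_I)-f(t-1)$ in delay. If $t$ is not a power of two, the saving is at most $f(t_J)=\alpha P_t$. If $t=t_i$, the prices so far reveal only that $I\ge i$. By Eq.~\eqref{eq:double}, the conditional expectation of the saving is then at most
\[ d(t_i)+\sum_{l\ge1}\zeta^lf(2^lt_i)\le d(t_i)+f(t_i)\sum_{l\ge1}2^{-l}=u_i. \]
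So every policy, randomized or not, has expected cost at least
\[ \mathbb E[A(t_I)]\ge(1-\zeta)\sum_{i<J}\zeta^iA(t_i). \]

Now consider the schedule that publishes everything at $t_0,\dots,t_{I-1}$ and at all steps after $t_I$. Below, $o(1)$ refers to $i\to\infty$. For $1\le i<J$, the schedule publishes at $t_i$ with probability $\zeta^{i+1}$, at cost
\[ u_i\left(t_i/2+\beta/\alpha\right)=(p/2+o(1))A(t_i). \]
For $1\le i\le J$, it pays delay during $(t_{i-1},t_i]$ only if $I\ge i$, and then at most $A(t_i/2)=(\zeta+o(1))A(t_i)$. Its cost at step $1$ is bounded independently of $J$.

Since $\zeta^iA(t_i)$ tends to a positive constant, the ratio between our two bounds tends, as $J\to\infty$, to
\[ \frac{1-\zeta}{\zeta(1+p/2)}=\frac{2^p-1}{1+p/2}. \]
Fix $J$ for which this ratio of bounds exceeds $r$. With discounting, the policy's cost is at least $\gamma^{t_J}$ times its undiscounted cost through step $t_I$, and the schedule's cost does not increase. So for $\gamma$ close enough to $1$, every policy's expected cost still exceeds $r$ times the schedule's. The same then holds for some fixed value of $I$, so the policy is not $r$-competitive.
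\qed\end{proof}

\end{document}
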